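# Rejection-Free Step-Size Adaptivity in the No-U-Turn Sampler: Angular Momentum and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the step size of the no-U-turn sampler (NUTS) from the current position and momentum normally requires an extra accept/reject step. We ask when this step never rejects, for rules that hold one step size along the orbit. Constancy along leapfrog paths is not enough, but dependence on conserved angular momenta alone is. This gives closed-form rejection-free rules with the correct scale in the neck of Neal's funnel and for the high-dimensional standard normal. For normal targets and stable nonresonant step sizes, we prove that there are no other rejection-free rules, even randomized ones. For every $C^1$ potential, continuous rejection-free rules obey a maximum principle. For almost every member of a finite-dimensional family of perturbations of any smooth confining potential in dimension at least two, they are constant. For these targets, any rule whose step size has small order $\varepsilon$, and whose mean square step size varies at order $\varepsilon^2$ between fixed regions, has rejection probability at least of order $\varepsilon^2$ when the maximal integration time is of order one. This order is attained.

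## 1 Introduction

The no-U-turn sampler [2] adapts the number of leapfrog steps to the current state and never has to reject the result. Local adaptation of the step size has not achieved the same economy. The available exact methods compare the step size selected at the current state with the one that would be selected at the proposal, and correct for any disagreement [1, 4, 5, 6]. This costs additional gradient evaluations and some proposals.

Bou-Rabee, Carpenter, Kleppe and Marsden [1, §4.1] describe an ideal that would avoid the comparison. A step-size function $\eta$ on phase space has *initial point symmetry* if
$$\eta(\Phi^i_{\eta(z)}z)=\eta(z)\qquad\text{for all }i\in\mathbb Z,\tag{1}$$
where $\Phi_h$ is the leapfrog map. They state that such a function can be inserted into NUTS without losing reversibility. Their candidate is impractical and need not satisfy (1), so they use a Gibbs self-tuning (GIST) correction [3] instead. They leave open whether the ideal can be reached. For which targets can the step size depend on the state without ever causing a rejection, and what can it then depend on?

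We first show that (1) is not sufficient. A natural function satisfying it makes NUTS overestimate the second moment of a standard normal. This does not affect the corrected sampler of [1]. On the other hand, every rule that depends only on conserved angular momenta is rejection-free. Both test problems of [1] have rotational symmetry, and in both the angular momentum reveals the appropriate step size at no gradient cost.

Our main results are converses.

- For normal targets, a rejection-free rule with stable nonresonant step sizes depends only on the conserved angular momenta. The rule may be randomized and merely measurable (Theorem 7).
- For every $C^1$ potential, a constant step size cannot be lowered on a bounded region without rejections (Theorem 3). A continuous rejection-free rule obeys a maximum principle, and in dimension one it is constant if the potential is smooth and confining (Theorem 4).
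- In dimension at least two, almost every perturbation of a smooth confining potential, within an explicit finite-dimensional family, leaves only the constants among continuous rejection-free rules. For these targets we also bound the rejection probability of measurable randomized rules from below, with the sharp order in the small-step limit (Theorem 5).

The closest earlier results come from geometric integration. Skeel and Gear [7] showed that varying the step size destroys symplecticity, and [8, Appendix C] derives the differential condition for a smooth step-size function to preserve area in one degree of freedom. Ge and Marsden [9] and Tupper [10] give obstructions to conserving energy together with the symplectic form or volume. Sampling requires neither symplecticity nor energy conservation, and it allows randomized and discontinuous rules, so these results do not decide our question. Jacobian corrections for compressible proposals are well known [11]. Tran, Kleppe and Bou-Rabee [5, §2.1] recently remarked that a reversible controller $h=\eta(\theta,\rho)$ is not readily available. We know of no earlier classification of rejection-free rules, and no earlier use of angular momentum to construct them.

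Throughout, the step size is drawn from the position and momentum, and the orbit consists of consecutive leapfrog iterates, as in [1, §§4.1–4.2]. Our results do not cover rules that also see the doubling directions or that subdivide a fixed coarse step, such as [1, Algorithm 7] and [4].

Section 2 defines the rejection probability, and Section 3 examines initial point symmetry. Section 4 states the rigidity theorems. Sections 5 and 6 treat the funnel and normal targets. The theorems are proved in Appendix A.

## 2 Short overview of NUTS with a step-size rule

Let $U\in C^1(\mathbb R^d)$ with $e^{-U}$ integrable. Write $z=(\theta,\rho)$ and $H(z)=U(\theta)+\frac12|\rho|^2$, normalized so that $e^{-H}$ is a probability density. We call $U$ *confining* if $U\to\infty$ at infinity. The leapfrog iterates $(\theta_i,\rho_i)=\Phi_h^iz$ are defined by
$$\theta_1=\theta+h\rho-\tfrac{h^2}2\nabla U(\theta),\qquad \rho_1=\rho-\tfrac h2\big(\nabla U(\theta)+\nabla U(\theta_1)\big).$$
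The map $\Phi_h$ is a volume-preserving homeomorphism with inverse $\Phi_{-h}$.

NUTS doubles an interval of indices in uniformly random directions, stopping at a U-turn or sub-U-turn, or after $M\ge1$ doublings. It then selects an index $L$ in the interval with probability proportional to $e^{-H(\Phi_h^Lz)}$. We use [1, Algorithm 2] with $R=1$. Let $c_L(z,h)$ be $e^{-H(z)}$ times the probability of selecting $L$. Summing the detailed balance identity of [1, Appendix A] over orbits gives
$$c_L(z,h)=c_{-L}(\Phi_h^Lz,h).\tag{2}$$
The first doubling always takes place, so $c_{\pm1}>0$.

A *step-size rule* is a Markov kernel $\kappa(z,dh)$ from $\mathbb R^{2d}$ to $(0,\infty)$. Rules that agree almost everywhere are identified. A *continuous rule* is $\kappa(z,\cdot)=\delta_{\eta(z)}$, where $\eta\ge0$ is continuous and almost everywhere positive. Put
$$\lambda(dz,dh)=dz\,\kappa(z,dh),\qquad \Psi(z,h)=(\Phi_hz,h),\qquad m(z)=\int h^2\kappa(z,dh).$$

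A transition refreshes $\rho$, draws $h\sim\kappa(z,\cdot)$, and runs NUTS with step size $h$. When $\theta$ is drawn from the target, $(z,h,L)$ has law $\mathbb P=c_L\lambda$. The GIST step accepts the involution $G(z,h,L)=(\Phi_h^Lz,h,-L)$ with probability $1\wedge dG_\#\mathbb P/d\mathbb P$, where the derivative is that of the absolutely continuous part [3, 12]. If $\kappa$ has a density $p$, this is $1\wedge p(h\mid\Phi_h^Lz)/p(h\mid z)$.

By (2), $G_\#\mathbb P=c_L\Psi^{-L}_\#\lambda$. The stationary rejection probability is therefore
$$\operatorname{rej}(\kappa)=\frac12\sum_L\int c_L\,d\big|\lambda-\Psi_\#^{-L}\lambda\big|.\tag{3}$$
We call $\kappa$ *rejection-free* if $\operatorname{rej}(\kappa)=0$. The GIST step can then be omitted, and the chain remains reversible. Since $c_{\pm1}>0$,
$$\kappa\text{ is rejection-free}\iff\Psi_\#\lambda=\lambda.\tag{4}$$
In particular, the property does not depend on $M$.

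For the standard normal and $0<h<2$, leapfrog conserves $H_h=H-\frac{h^2}8|\theta|^2$, where we drop the additive constant in $H$. Moreover $\theta_i=\theta\cos i\alpha+\tilde\rho\sin i\alpha$, with $\alpha=2\arcsin(h/2)$ and $\tilde\rho=\rho/\sqrt{1-h^2/4}$. Hence the supremum $H^+$ and infimum $H^-$ of the energy along the infinite path satisfy
$$H^+-H^-\le\mathcal R_h(\theta,\rho):=\frac{h^2}8\Big(\big||\theta|^2-|\tilde\rho|^2\big|+2|\theta\cdot\tilde\rho|\Big).\tag{5}$$

## 3 Initial point symmetry and conserved quantities

### 3.1 A symmetric rule that is biased

For $\kappa=\delta_\eta$, condition (4) says that (1) holds almost everywhere and that $Tz=\Phi_{\eta(z)}z$ preserves volume. The second requirement is not automatic.

For the standard normal, [1, Remark 1] bounds $H^+-H^-$ by
$$E(z,h)=\frac{h^2}{4-h^2}H_h(z)=\frac{h^2}8|\theta|^2+\frac{h^2}{2(4-h^2)}|\rho|^2 .$$
Fix a tolerance $e_0>0$ and let $\eta(z)=\sup\{h\in(0,2):E(z,h)\le e_0\}$.

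**Proposition 1.** *This function satisfies (1) at every point. However, for every $d$, $M$ and $e_0$, one uncorrected NUTS transition with step size $\eta$, started from the standard normal, gives $\mathbb E|\theta_L|^2>d$.*

*Proof.* If $\eta(z)<2$, then $\eta(z)$ is the unique root of $E(z,\cdot)=e_0$, and (1) follows from $E(\Phi_hz,h)=E(z,h)$. Otherwise $\rho=0$ and $|\theta|^2\le2e_0$, and (1) follows from $\Phi_{\pm2}(\theta,0)=(-\theta,0)$.

Let $\sigma_h$ be surface measure on the ellipsoid $\{E(\cdot,h)=e_0\}$ divided by $|\nabla_zE|$. It is invariant under $\Phi_h$, which preserves both volume and $E(\cdot,h)$. Put $\sigma=\sigma_h(dz)\,dh$. The coarea formula gives $\lambda=(\partial_hE)\,\sigma$, and on the ellipsoid
$$\partial_hE=\frac{8e_0}{h(4-h^2)}-\frac{h^3}{4(4-h^2)}|\theta|^2 .$$
By (2), the measure $c_L\sigma$ is invariant under $G$. Symmetrizing under $G$ yields
$$\mathbb E\big(|\theta_L|^2-|\theta|^2\big)=\sum_L\int c_L\,\frac{h^3}{8(4-h^2)}\big(|\theta_L|^2-|\theta|^2\big)^2d\sigma .$$
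The expectation converges absolutely because $|\theta_L|\le C_M|z|$. The term $L=1$ is positive. ∎

### 3.2 Rules based on angular momentum

Let $A$ be a skew-symmetric matrix with $U(e^{tA}\theta)=U(\theta)$ for all $t$ and $\theta$. The angular momentum $J_A=\rho\cdot A\theta$ is unchanged by each position update and each momentum update. It is therefore conserved by leapfrog at every step size, a classical fact [13].

**Proposition 2.** *Every rule that depends on $z$ only through such angular momenta is rejection-free.*

*Proof.* Round $h$ up to a multiple of $1/n$. The resulting measure $\lambda_n$ is a sum of measures $w_k(z)\,dz\otimes\delta_{k/n}$, with $w_k$ invariant under every $\Phi_h$. Thus $\int f\circ\Psi\,d\lambda_n=\int f\,d\lambda_n$ for $f\in C_c(\mathbb R^{2d}\times(0,\infty))$. Dominated convergence gives (4). ∎

## 4 Rigidity of rejection-free step-size selection

### 4.1 Arbitrary targets

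The first result requires no regularity of the rule.

**Theorem 3.** *Let $U\in C^1$. Suppose that $\kappa$ is rejection-free and that, outside a compact set, $\kappa(z,\cdot)$ equals a fixed law $\nu$ with finite second moment $m_\nu$. Then*
$$\int\big(m(z)-m_\nu\big)\,|\nabla U(\theta)|^2\,dz=0.\tag{6}$$
*If $\kappa(z,\cdot)$ is stochastically at most $\nu$ for all $z$, or stochastically at least $\nu$ for all $z$, then $\kappa(z,\cdot)=\nu$ almost everywhere.*

Lowering a constant step size on a bounded set of positive volume thus always causes rejections. So does a nonconstant rule that sits at its minimal step size outside a compact set.

**Theorem 4.** *Let $U\in C^1$ and let $\eta$ be a continuous rejection-free rule.*

*(a) For every nonempty bounded open $D\subset\mathbb R^{2d}$, the maximum and the minimum of $\eta$ over $\overline D$ are attained on $\partial D$.*

*(b) If $d=1$ and $U$ is smooth and confining, then $\eta$ is constant.*

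*Remark 1.* By (a), $\eta$ cannot tend to zero at infinity. If $|\nabla U(\theta)|/|\theta|\to\infty$, it follows that no continuous rejection-free rule keeps all its leapfrog paths bounded. Indeed, a bounded path satisfies $h^2|\nabla U(\theta_i)|\le4\sup_j|\theta_j|$ and $\rho_i=(\theta_{i+1}-\theta_{i-1})/2h$. Hence all bounded paths with $h\ge h_0>0$ lie in one compact set.

### 4.2 Typical targets

**Theorem 5.** *Let $d\ge2$, and let $U_0$ be smooth and confining with $e^{-U_0}$ integrable. For Lebesgue-almost every polynomial $P$ of degree at most $12d+11$, the potential $U=U_0+e^{-|\theta|^2}P$ has the following properties.*

*(a) Every continuous rejection-free rule is constant.*

*(b) Fix an open ball $D\subset\mathbb R^{2d}$, open balls $B_0,B_1\subset D$, and numbers $\delta\in(0,1)$ and $\tau>0$. There are $c,\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $2^M\varepsilon\le\tau$. If $\kappa(z,[\delta\varepsilon,\varepsilon])=1$ on $D$, and the averages of $m$ over $B_0$ and $B_1$ differ by at least $\delta\varepsilon^2$, then*
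$$\operatorname{rej}(\kappa)\ge c\,2^M\varepsilon^3 .$$

In (b) the rule is an arbitrary measurable kernel and may depend on $\varepsilon$ in any way. When the maximal integration time $2^M\varepsilon$ is of order one, the bound is of order $\varepsilon^2$.

*Remark 2.* The order in (b) is attained. Take $\chi\in C_c^\infty(\mathbb R;[0,1])$ and
$$\kappa=\chi(H)\,\delta_\varepsilon+(1-\chi(H))\,\delta_{\varepsilon/2}.$$
The hypotheses of (b) hold for a suitable $\delta$ whenever $\chi(H)$ has different averages over the two balls. On a sublevel set of $H$, one leapfrog step changes the energy by $O(\varepsilon^3)$. By induction, for small $\varepsilon$, a path of at most $2^M\le\tau/\varepsilon$ steps with an endpoint in the support of $\chi(H)$ changes it by $O(2^M\varepsilon^3)$. Then (3) gives $\operatorname{rej}(\kappa)=O(2^M\varepsilon^3)$.

## 5 Neal's funnel

### 5.1 Target distribution

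The funnel [14] has position $(\omega,x)\in\mathbb R\times\mathbb R^n$, momentum $(\rho_\omega,\rho_x)$, and potential
$$U(\omega,x)=\frac{\omega^2}{18}+\frac{n\omega}2+\frac12e^{-\omega}|x|^2+\text{const}.$$
We assume $n\ge2$. Stability in the neck requires $h\le2e^{\omega/2}$ [1, §5.2].

### 5.2 Adaptation without rejection

The potential is invariant under rotations of $x$. Hence
$$|x\wedge\rho_x|=\big(|x|^2|\rho_x|^2-(x\cdot\rho_x)^2\big)^{1/2}$$
is a function of conserved angular momenta. For $h_0,\gamma>0$, define
$$\eta=\min\Big(h_0,\ \frac{\gamma}{n-1}\,|x\wedge\rho_x|\Big).\tag{7}$$

**Proposition 6.** *The rule (7) is rejection-free. Under $e^{-H}$ it equals $\min(h_0,Se^{\omega/2})$, where $S$ is independent of $\omega$ and gamma distributed with shape $n-1$ and mean $\gamma$.*

*Let $\Delta H_M$ be the range of $H(\Phi^i_\eta z)$ over $|i|<2^M$. For every $\varepsilon>0$ there is $\gamma_0=\gamma_0(n,\varepsilon)>0$ such that, for all $\gamma\le\gamma_0$ and all $M$,*
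$$\limsup_{\omega\to-\infty}\ \Pr(\Delta H_M>\varepsilon\mid\omega)\le\varepsilon .$$

*Proof.* The first claim is Proposition 2. Put $r=e^{\omega/2}$ and $x=ry$. Then $y$ and $\rho_x$ are independent standard normal vectors, independent of $\omega$. So $|y\wedge\rho_x|$ is a product of independent $\chi_n$ and $\chi_{n-1}$ variables. By the duplication formula its moment of order $t$ is $\Gamma(n-1+t)/\Gamma(n-1)$, which identifies the gamma law.

Fix $y$ and the momentum. For sufficiently negative $\omega$ the step size is $Sr$. Write the position along the path as $(\omega+w,ry)$, with $w=0$ initially. A position update adds $(Sr\rho_\omega,S\rho_x)$ to $(w,y)$. A half step in momentum subtracts
$$\Big(\frac{Sr}2\Big[\frac{\omega+w}9+\frac n2-\frac12e^{-w}|y|^2\Big],\ \ \frac S2e^{-w}y\Big)$$
from $(\rho_\omega,\rho_x)$.

Let $\omega\to-\infty$, so that $r\omega\to0$. Over any fixed number of steps, $w=O(r)$, the change in $\rho_\omega$ tends to zero, and $(y,\rho_x)$ converges to the standard normal leapfrog path with step size $S$. The change in $(\omega+w)^2/18+n(\omega+w)/2$ also tends to zero. By (5), $\limsup\Delta H_M\le\mathcal R_S(y,\rho_x)$ when $S<2$. Fatou's lemma now bounds the limit in the statement by $\Pr(S\ge2\text{ or }\mathcal R_S\ge\varepsilon)$, which tends to zero with $\gamma$. ∎

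The rule (7) thus follows the stability scale arbitrarily far into the neck, with no trial integration and no reverse check. This is a statement about step size and energy error, and we make no claim about mixing times.

## 6 Normal targets

### 6.1 Classification

After a translation and a rotation, every nondegenerate normal target has $U=\frac12\sum_{i=1}^r\beta_i^2|\theta^{(i)}|^2+\text{const}$, with distinct $\beta_i>0$ and $\theta^{(i)}\in\mathbb R^{d_i}$. Its conserved angular momenta are $J=(\theta^{(i)}\wedge\rho^{(i)})_{i\le r}$.

Call $h$ *stable* if $h<h_*=2/\max_i\beta_i$. Call a stable $h$ *nonresonant* if $2\pi$ and the angles $\alpha_i(h)=2\arcsin(h\beta_i/2)$ are rationally independent. Only countably many step sizes are resonant. Indeed, a nontrivial integer combination of the $\alpha_i$ is analytic, and it is nonconstant by a Vandermonde argument applied to its Taylor coefficients.

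**Theorem 7.** *For a normal target, let $\kappa$ be any rule concentrated on stable nonresonant step sizes. Then $\kappa$ is rejection-free if and only if it depends on $z$ only through $J$. In particular, if the covariance has distinct eigenvalues, every such rejection-free rule is independent of the state.*

### 6.2 High-dimensional standard normal

For the standard normal, the appropriate step size has order $d^{-1/2}$ at the mode and $d^{-1/4}$ in the typical set [1, §6]. Angular momentum distinguishes these regions, because $|\theta\wedge\rho|^2/d$ is close to $|\theta|^2$ after momentum refreshment. Define
$$\eta=\gamma\Big(\sqrt d+\Big|\frac{|\theta\wedge\rho|^2}d-d\Big|\Big)^{-1/2},\qquad \Lambda(\theta)=\sqrt d+\big||\theta|^2-d\big| .$$
This rule is rejection-free by Proposition 2.

**Proposition 8.** *For every $\varepsilon>0$ there are $\gamma\in(0,1]$ and $C<\infty$ with the following property. For all $d\ge2$ and all $\theta\in\mathbb R^d$, with probability at least $1-\varepsilon$ over $\rho$,*
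$$C^{-1}\Lambda(\theta)^{-1/2}\le\eta\le C\Lambda(\theta)^{-1/2}\qquad\text{and}\qquad H^+-H^-\le\varepsilon .$$

*Proof.* Write $|\theta\wedge\rho|^2=|\theta|^2Q$ with $Q\sim\chi^2_{d-1}$. There is $A\ge1$, depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$,
$$A^{-1}\le Q/d\le A,\qquad |Q-d|+\big||\rho|^2-d\big|\le A\sqrt d,\qquad|\theta\cdot\rho|\le A|\theta| .$$
Since $|\theta|^2Q/d-d=(Q/d)(|\theta|^2-d)+(Q-d)$, the quantities $\gamma^2/\eta^2$ and $\Lambda$ are within a factor $1+A^2$ of each other on this event.

Also $\eta^2\le d^{-1/2}$, so $0\le|\tilde\rho|^2-|\rho|^2\le|\rho|^2/(3\sqrt d)$. Together with $|\theta|\le2\Lambda$, the bound (5) gives $H^+-H^-\le C_A\eta^2\Lambda\le C_A'\gamma^2$. Take $\gamma$ small. ∎

## Appendix A. Proofs of the theorems

### A.1 Notation

Put $V=|\rho|^2-\theta\cdot\nabla U(\theta)$. Expanding $\theta_{\pm1}=\theta\pm h\rho-\frac{h^2}2\nabla U$ gives
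$$|\theta_1|^2-2|\theta|^2+|\theta_{-1}|^2=2h^2V+\frac{h^4}2|\nabla U|^2 .\tag{8}$$
This is a discrete form of the identity behind Clausius's virial theorem. We will use the fact that the discretization term has a sign for every $U$.

For smooth $F$, let $X_F=\partial_\rho F\cdot\partial_\theta-\partial_\theta F\cdot\partial_\rho$. Equations such as $X_Fu=0$ are understood in the sense of distributions. For smooth $U$, define
$$K_h=\frac{|\theta_1-\theta|^2}{2h^2}+\frac{U(\theta)+U(\theta_1)}2,\qquad W=\frac1{12}D^2U(\rho,\rho)-\frac1{24}|\nabla U|^2,\qquad W_k=X_H^kW .$$
Here $K_h$ is the discrete energy of variational integrators [15], and $W$ is the first correction in the modified Hamiltonian of leapfrog [13].

Call a subset of an $n$-manifold *thin* if it is covered by countably many smooth images of manifolds of dimension at most $n-2$. We use two standard facts.

- By Sard's theorem, almost every slice of a thin subset of a product is thin.
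- A relatively closed thin subset of $\mathbb R^n$, or of an open ball, has zero $(n-1)$-dimensional Hausdorff measure. Its complement is therefore connected and of full measure.

Consequently, a bounded function on such a domain is almost everywhere constant if it is annihilated by finitely many smooth vector fields that span outside a relatively closed thin set. The equations need only hold outside that set.

### A.2 Proofs of rigidity

*Proof of Theorem 3.* The signed measure $\sigma=\lambda-dz\otimes\nu$ is finite and $\Psi$-invariant. It is carried by a compact set in $z$, and its $z$-marginal is zero. Since $\Psi$ is a bijection, the positive and negative parts $\sigma^\pm$ are invariant too.

Divide (8) by $2h^2$ and integrate against $\sigma^\pm$ over the invariant set $\{1/n\le h\le n\}$. The left side integrates to zero. Dominated convergence for $V$ and monotone convergence for the other term give
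$$\int V\,d\sigma^\pm+\frac14\int h^2|\nabla U|^2\,d\sigma^\pm=0,\tag{9}$$
with both terms finite. As $V$ depends only on $z$, we have $\int V\,d\sigma=0$. Subtracting the two identities in (9) proves (6).

Under either stochastic ordering, $m-m_\nu$ has one sign and vanishes only where $\kappa(z,\cdot)=\nu$. By (6), $\sigma^\pm$ is carried by $\{\nabla U=0\}$. Then (9) reads $\int|\rho|^2d\sigma^\pm=0$. The $z$-marginals of $\sigma^\pm$ are absolutely continuous, so $\sigma=0$. ∎

*Proof of Theorem 4.* (a) If the claim fails, then some set $\{\eta>a\}$ with $a\ge0$, or $\{\eta<a\}$ with $a>0$, has a nonempty bounded component $D_0$. By Lemma 9, each $D_n=T^nD_0$, $n\in\mathbb Z$, is a bounded component of the same set. Use the notation $I$ and $D_n(s)$ of Lemma 10, and apply that lemma to $f=|\theta|^2$ with both signs. Differentiating (8) in the step size shows that, for almost every $s\in I$ and all $n$,
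$$\int_{D_n(s)}\big(4sV+2s^3|\nabla U|^2\big)\,dz=0.\tag{10}$$
Fix such an $s$ and put $v_n=\int_{D_n(s)}|\theta|^2dz$. Since $\Phi_{\pm s}D_n(s)=D_{n\pm1}(s)$, equations (8) and (10) give
$$v_{n+1}-2v_n+v_{n-1}=-\frac{s^4}2\int_{D_n(s)}|\nabla U|^2dz\le0 .$$
A nonnegative concave sequence indexed by $\mathbb Z$ is constant. Thus $\nabla U=0$ on $D_0(s)$, and (10) gives $\int_{D_0(s)}|\rho|^2dz=0$. The open set $D_0(s)$ is therefore empty. Letting $s\to a$ shows that $D_0$ is empty, a contradiction.

(b) Suppose $\eta(z_0)<h<\eta(z_1)$. By Lemma 11 we may choose $h$ so that $u=\mathbb 1_{\{\eta>h\}}$ satisfies $X_{K_h}u=0$. Since $U$ is confining, $K_h\to\infty$ at infinity. For a large regular value $k$, the segment $[z_0,z_1]$ lies in the interior of a component of $\{K_h\le k\}$. The outer boundary of that component is a periodic orbit of $X_{K_h}$ enclosing both points.

A narrow annulus around this orbit is foliated by periodic orbits that also enclose both points. On almost every one of them, $u$ is almost everywhere constant. By continuity, either $\eta\ge h$ on all of such a curve or $\eta\le h$ on all of it. Either case contradicts (a) on the enclosed disc. ∎

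*Proof of Theorem 5.* Take $P$ as in Lemma 13.

(a) By Lemmas 11 and 13(a), for almost every $h$ the set $\{\eta>h\}$ is null or has null complement. A continuous function with this property is constant.

(b) Otherwise there is a sequence of admissible $(\varepsilon,M,\kappa)$ with $\varepsilon\to0$ and $\operatorname{rej}(\kappa)=o(2^M\varepsilon^3)$. Along a subsequence, $m/\varepsilon^2$ converges weak-$*$ in $L^\infty(D)$ to some $u$. Lemma 12 gives $X_Hu=X_Wu=0$ on $D\cap\{\rho\ne0\}$. Taking commutators gives $X_{W_k}u=0$ there for every $k$. The set $\{\rho=0\}$ is thin because $d\ge2$, so Lemma 13(b) shows that $u$ is constant on $D$. But its averages over $B_0$ and $B_1$ differ by at least $\delta$. ∎

### A.3 Lemmas related to continuous rules

In this subsection $\eta$ is a continuous rejection-free rule and $Tz=\Phi_{\eta(z)}z$.

**Lemma 9.** *The map $T$ is a volume-preserving homeomorphism with $\eta\circ T=\eta$ and $T^{-1}z=\Phi_{-\eta(z)}z$. For every $s>0$, each of the sets $\{\eta=s\}$, $\{\eta>s\}$ and $\{\eta<s\}$ is invariant under $\Phi_{\pm s}$.*

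*Proof.* Both $\Psi$ and $\Psi^{-1}$ preserve $\lambda$. Hence $T$ preserves volume, and $\eta(\Phi_{\pm\eta(z)}z)=\eta(z)$ almost everywhere, so everywhere by continuity. This proves the first sentence and the invariance of $\{\eta=s\}$.

Suppose $\eta(z)>s$. The continuous function $t\mapsto\eta(\Phi_{\pm t}z)-t$ is positive at $t=0$. A zero at $t\in(0,s]$ would force $\eta(z)=t$, so the function is positive at $s$. Thus $\Phi_s$ and its inverse both map $\{\eta>s\}$ into itself. The remaining set is invariant by complementation. ∎

**Lemma 10.** *Consider either of the following settings.*

- *$D$ is a union of components of $\{\eta>a\}$, where $a\ge0$. Put $I=(a,\infty)$ and $D(s)=D\cap\{\eta>s\}$.*
- *$D$ is a union of components of $\{\eta<a\}$, where $a>0$. Put $I=(0,a)$ and $D(s)=D\cap\{\eta<s\}$.*

*Then $\Phi_{\pm s}D(s)=(T^{\pm1}D)(s)$ for $s\in I$.*

*Moreover, fix a sign, let $f$ be continuous, and suppose that $F(z,s)=f(\Phi_{\pm s}z)$ has a jointly continuous derivative $\partial_sF$. If $D$ is bounded or $f$ has compact support, then*
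$$\int_{D(s)}\partial_sF(z,s)\,dz=0\qquad\text{for almost every }s\in I.$$

*Proof.* We treat the first setting. Let $z\in D(s)$. By Lemma 9, the path $t\mapsto\Phi_{\pm t}z$, $s\le t\le\eta(z)$, stays in $\{\eta>a\}$. It joins $\Phi_{\pm s}z$ to $T^{\pm1}z$, so these points lie in the same component. Hence $\Phi_{\pm s}D(s)\subset(T^{\pm1}D)(s)$. Applying this to $T^{\pm1}D$ with the opposite sign gives equality.

For $\psi\in C_c^\infty(I)$, changing variables first by $T^{\pm1}$ and then by $\Phi_{\pm s}$ gives
$$\int_D\psi(\eta)F(z,\eta)\,dz=\int_{T^{\pm1}D}\psi(\eta)f\,dz=\int_I\psi'(s)\int_{(T^{\pm1}D)(s)}f\,dz\,ds=\int_I\psi'(s)\int_{D(s)}F\,dz\,ds .$$
By the fundamental theorem of calculus, the first expression also equals $\int_I\int_{D(s)}(\psi'F+\psi\,\partial_sF)\,dz\,ds$. Subtracting proves the claim, since $\psi$ is arbitrary.

In the second setting, use the path with $\eta(z)\le t\le s$. Every integral over $I$ acquires a minus sign, and the conclusion is unchanged. ∎

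**Lemma 11.** *Let $U$ be smooth. For almost every $h>0$, the function $u=\mathbb 1_{\{\eta>h\}}$ satisfies $X_{K_h\circ\Phi_h^n}u=0$ for all $n\in\mathbb Z$.*

*Proof.* The map $\Phi_h$ is the composition of the Hamiltonian flows of $U$, $\frac12|\rho|^2$ and $U$ for times $h/2$, $h$ and $h/2$. Differentiate in $h$ and pull the three generators back to the initial point. Their Hamiltonians are $\frac12U(\theta)$, $\frac12|\rho-\frac h2\nabla U(\theta)|^2$ and $\frac12U(\theta_1)$, which sum to $K_h$. Hence
$$\partial_h(f\circ\Phi_h)=X_{K_h}(f\circ\Phi_h).$$
Apply Lemma 10 with $D=\{\eta>0\}$ to a countable family of test functions that is $C^1$-dense among those supported in each ball. This gives $X_{K_h}u=0$ for almost every $h$. The other values of $n$ follow because $\Phi_h$ is symplectic and $u\circ\Phi_h=u$. ∎

### A.4 Lemmas related to typical targets

**Lemma 12.** *Let $U$ be smooth and confining, and let $D$ be an open ball. Consider a sequence $(\varepsilon,M,\kappa)$ with $\varepsilon\to0$, $2^M\varepsilon\le\tau$, $\kappa(z,[\delta\varepsilon,\varepsilon])=1$ on $D$, and $\operatorname{rej}(\kappa)=o(2^M\varepsilon^3)$. Any weak-$*$ limit $u$ of $m/\varepsilon^2$ satisfies $X_Hu=X_Wu=0$ on $D^*=D\cap\{\rho\ne0\}$.*

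*Proof.* Fix $f\in C_c^\infty(D^*)$ and a compact neighbourhood $\mathcal K\subset D^*$ of its support. The constants below do not depend on $(\varepsilon,M,\kappa)$.

**Step 1: a lower bound on $c_L$.** There is $t_0>0$ such that, for $z\in\mathcal K$ and $|i|h\le t_0$, the iterates stay in a fixed compact set and all full-step and half-step momenta are within $|\rho|/4$ of $\rho$. Any two of these momenta have positive inner product. Differences of positions are sums of half-step momenta multiplied by $h$, so no U-turn occurs among these indices.

Let $2n$ be the largest power of two not exceeding $\min(2^M,t_0/\varepsilon)$. For small $\varepsilon$ we have $n\ge1$ and $c2^M\le n\le t_0/\varepsilon$. For $z\in\mathcal K$ and $h\le\varepsilon$, NUTS reaches an interval of length $2n$, uniformly distributed among those containing $0$. It contains a given $L$ with $|L|\le n$ with probability at least $1/2$. The final orbit has at most $2^M$ points and $H$ is bounded below. Hence $c_L(z,h)\ge c2^{-M}$ for $|L|\le n$.

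For bounded $\phi$ supported in $\mathcal K\times(0,\varepsilon]$, put $\Delta_j(\phi)=\int(\phi\circ\Psi^j-\phi)\,d\lambda$. By (3),
$$\sum_{j=1}^n|\Delta_j(\phi)|\le C2^M\|\phi\|_\infty\operatorname{rej}(\kappa).\tag{11}$$

**Step 2: telescoping.** Let $\psi(h)$ be either $1$ or $h^2/\varepsilon^2$ on $[\delta\varepsilon,\varepsilon]$, and zero elsewhere. Define
$$F=\psi(h)\,\frac{f+f\circ\Phi_{-h}}{2h},\qquad g=F\circ\Psi-F=\psi(h)\,\frac{f\circ\Phi_h-f\circ\Phi_{-h}}{2h}.$$
For small $\varepsilon$ both are supported in $\mathcal K\times(0,\varepsilon]$, with $\|F\|_\infty\le C/\varepsilon$ and $\|g\|_\infty\le C$. We have
$$\Delta_L(F)=L\int g\,d\lambda+\sum_{j=1}^{L-1}\Delta_j(g).$$
Summing over $1\le L\le n$ and using (11) gives
$$\Big|\int g\,d\lambda\Big|\le\frac{C2^M(\varepsilon^{-1}+n)}{n^2}\operatorname{rej}(\kappa)\le\frac{C\operatorname{rej}(\kappa)}{2^M\varepsilon}=o(\varepsilon^2).$$

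**Step 3: the limit.** Taylor expansion shows that $\Phi_h$ differs from the exact flow by $h^3X_W+O(h^4)$, locally uniformly. Therefore
$$g=\psi(h)\Big(X_Hf+h^2\big(\tfrac16X_H^3f+X_Wf\big)+O(h^3)\Big).$$
The choice $\psi=h^2/\varepsilon^2$ gives $\int uX_Hf\,dz=0$. This holds for every test function, including $X_H^2f$. The choice $\psi=1$, together with $\int X_Hf\,dz=0$, then gives $\int uX_Wf\,dz=0$. ∎

The next lemma uses the standard method of parametric transversality.

**Lemma 13.** *In the setting of Theorem 5, the following hold for almost every $P$.*

*(a) For almost every $h>0$, the differentials of $K_h\circ\Phi_h^n$, $1\le n\le4d+2$, span outside a thin subset of $\mathbb R^{2d}$.*

*(b) The differentials of $W_0,\dots,W_{2d}$ span outside a thin subset of $\mathbb R^{2d}$.*

*In both cases the set where spanning fails is closed.*

*Proof.* Closedness follows from continuity. By varying $P$ we can prescribe the derivatives of $U$ up to order two at any $4d+4$ distinct points. To alter them at one point only, multiply a quadratic by the cubes of $4d+3$ affine functions, each nonzero at that point and vanishing at one of the others. This product has degree at most $12d+11$. We can also prescribe all derivatives up to order $2d+3$ at a single point.

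(a) Put $N=4d+2$. Use $(\theta_0,\theta_1,h,P)$ as coordinates on the space $\mathcal M$ of triples $(z,h,P)$. Then
$$\theta_{j+1}=2\theta_j-\theta_{j-1}-h^2\nabla U(\theta_j).$$
A variation $\xi=(\xi_0,\xi_1)\in S^{2d-1}$ of $(\theta_0,\theta_1)$ propagates by
$$\xi_{j+1}=2\xi_j-\xi_{j-1}-h^2D^2U(\theta_j)\xi_j .$$
The derivative of $K_h\circ\Phi_h^n$ in the direction $\xi$ is $e_n=a_n\cdot\xi_n+b_n\cdot\xi_{n+1}$, where
$$a_n=\frac{\theta_n-\theta_{n+1}}{h^2}+\frac12\nabla U(\theta_n),\qquad b_n=\frac{\theta_{n+1}-\theta_n}{h^2}+\frac12\nabla U(\theta_{n+1}).$$

We first discard a thin set. The condition $\theta_0=\theta_1$ has codimension $d\ge2$. Where $\theta_0,\dots,\theta_j$ are distinct, with $1\le j\le N+1$, we can vary $\nabla U(\theta_j)$ freely while fixing the gradients at the earlier points. This leaves $\theta_0,\dots,\theta_j$ unchanged. So $b_{j-1}$ and each $\theta_{j+1}-\theta_i$, $i\le j$, are submersions to $\mathbb R^d$ there. By induction, the open set $\mathcal M^*$ where $\theta_0,\dots,\theta_{N+1}$ are distinct and $b_1,\dots,b_N\ne0$ has thin complement.

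No two consecutive $\xi_n$ vanish. Thus $\mathcal M^*\times S^{2d-1}$ is covered by the open sets on which $\xi_n\ne0$ for all $n\in\mathcal I$, where $\mathcal I\subset\{1,\dots,N\}$ has $2d+1$ elements. On such a set, fix $n\in\mathcal I$. Vary $D^2U(\theta_n)$ by a symmetric matrix $A$, keeping all gradients and all other Hessians along the path fixed. This leaves $e_k$ unchanged for $k<n$. It changes $e_n$ by $-h^2b_n\cdot A\xi_n$, which is nonzero for a suitable $A$.

Hence $(e_n)_{n\in\mathcal I}$ is a submersion, and its zero set has dimension
$$\dim\mathcal M+(2d-1)-(2d+1)=\dim\mathcal M-2 .$$
Spanning fails exactly when some $\xi$ makes every $e_n$ vanish, so it fails on a thin subset of $\mathcal M$. Slicing over $(h,P)$ and applying Fubini's theorem proves (a).

(b) By induction,
$$W_k=\tfrac1{12}D^{k+2}U(\rho,\dots,\rho)+\big(\text{a polynomial in }\rho\text{ and the derivatives of }U\text{ of order at most }k+1\big).$$
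Discard the thin set $\{\rho=0\}$. Let $e_k$ be the derivative of $W_k$ in a direction $(\xi,\zeta)\in S^{2d-1}$.

Where $\xi\ne0$, vary only $D^{k+3}U(\theta)$, by a symmetric tensor $A$. This fixes $e_0,\dots,e_{k-1}$ and changes $e_k$ by $\frac1{12}A(\xi,\rho,\dots,\rho)$. On the submanifold $\xi=0$, vary only $D^{k+2}U(\theta)$. This fixes $e_0,\dots,e_{k-1}$ and changes $e_k$ by $\frac{k+2}{12}A(\zeta,\rho,\dots,\rho)$. In each case the change is nonzero when $A$ is a power of a suitable linear form.

So $(e_0,\dots,e_{2d})$ is a submersion on each of the two pieces. The dimension count in (a) shows that spanning fails on a thin set of pairs $(z,P)$. Slicing over $P$ proves (b). ∎

### A.5 Proof of the classification

*Proof of Theorem 7.* Sufficiency is Proposition 2. For necessity, fix a block $i$, write $\beta=\beta_i$, and put
$$\mathsf D=\rho^{(i)}\cdot\partial_{\theta^{(i)}},\qquad\mathsf K=\theta^{(i)}\cdot\partial_{\rho^{(i)}},\qquad Z_h=\mathsf D-\beta^2\Big(1-\frac{h^2\beta^2}4\Big)\mathsf K .$$
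For stable $h$, the flow of $Z_h$ is an elliptic rotation of block $i$. The map $\Phi_h$ acts on that block as the rotation through $\alpha_i(h)$. For nonresonant $h$, Weyl's theorem shows that the powers of $\Phi_h$ equidistribute in the torus formed by the rotations of all $r$ blocks.

Let $f\in C_c^\infty(\mathbb R^{2d})$ and $\psi\in C_c((0,h_*))$. By (4),
$$\int\psi(h)\,Z_hf\,d\lambda=\int\psi(h)\,\frac1N\sum_{n<N}(Z_hf)(\Phi_h^nz)\,d\lambda .$$
The integrands on the right are uniformly bounded and supported in one compact set. They tend to zero $\lambda$-almost everywhere, because $Z_hf$ has zero average over the torus. So the left side vanishes.

Let $\psi$ increase to $h^{2k}$, and put $m_k(z)=\int h^{2k}\kappa(z,dh)$. These functions are bounded, $m_0=1$, and
$$(\mathsf D-\beta^2\mathsf K)\,m_k+\frac{\beta^4}4\,\mathsf Km_{k+1}=0,\qquad k\ge0.\tag{12}$$

We show by induction that $\mathsf Km_k=0$. This is clear for $k=0$. If it holds for $k$, the commutator identity
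$$\mathsf K^2\mathsf D-2\mathsf{KDK}+\mathsf D\mathsf K^2=-2\mathsf K$$
gives $\mathsf K^2\mathsf Dm_k=0$. By (12), $\mathsf K^3m_{k+1}=0$. The flow $\phi_t$ of $\mathsf K$ is a volume-preserving shear. For each test function $f$, the map $t\mapsto\int m_{k+1}\,(f\circ\phi_t)\,dz$ is therefore a bounded polynomial of degree at most two. It is constant, so $\mathsf Km_{k+1}=0$.

Now (12) also gives $\mathsf Dm_k=0$ for all $k$. The flows of $\mathsf D$ and $\mathsf K$ generate $SL_2(\mathbb R)$ acting on the pair $(\theta^{(i)},\rho^{(i)})$. Since $i$ was arbitrary, each element of $SL_2(\mathbb R)^r$ preserves every $m_k$ almost everywhere. By Fubini's theorem with Haar measure, $m_k$ agrees almost everywhere with a measurable function that is constant on the orbits of this group.

On the full-measure set where every pair $(\theta^{(i)},\rho^{(i)})$ has maximal rank, these orbits are the fibres of $J$. Indeed, if $d_i=1$ the group is transitive on nonzero pairs. If $d_i\ge2$, a nonzero wedge product determines the pair up to a change of basis of determinant one.

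Thus every $m_k$ is a function of $J$. A law on $[0,h_*]$ is determined by its even moments, so $\kappa$ is a function of $J$. ∎
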